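# On Luck and Policy in Time-Varying VAR Models: Observational Equivalence, Testing and a Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether the transmission of shocks has changed ("policy"), or only their variances ("luck"), is commonly decided by testing the constancy of VAR coefficients. This presumes that the VAR recovers all shocks. We determine when luck can be refuted without that presumption. The null hypothesis is any short-memory linear economy with constant impulse responses and bounded fourth moments, whose shock covariances are driven by $m$ volatility factors with arbitrary paths. For a stable Gaussian VAR with smoothly varying parameters, observed for $T$ periods, we prove a dichotomy. If the characteristic roots are constant, one fixed luck economy lies within total variation $O(T^{-1/2})$ of the VAR, however much the coefficients move. If a root moves, the number of factors needed to mimic the VAR is of exact order $\log T$, and a single rank test refutes luck up to this order. When one feedback coefficient drifts and the innovation covariance is constant up to scale, the threshold is $(1+o(1))\log T/(2\gamma)$, where $\gamma$ is a conformal modulus of the stability region. The test attains this constant. In the same model, with $m$ fixed, the detection boundary for the size of the drift is $T^{-1/(2m)}$.

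**Keywords**: Great Moderation; Observational Equivalence; Time-Varying VAR; Volatility Factors

**JEL Classification**: C12, C32, E52

## 1 Introduction

Time-varying vector autoregressions (VARs) are the main empirical tool in the debate on the Great Moderation. One side stresses changes in the way shocks are propagated, notably by monetary policy (Cogley and Sargent, 2005). The other stresses changes in the size of the shocks (Primiceri, 2005; Sims and Zha, 2006). Yan, Gao and Peng (2021) give this debate a frequentist foundation. They develop inference for VARs with smoothly varying parameters, and they read constancy of the autoregressive matrices as constancy of the transmission mechanism. Their test rejects constancy in a three-variable model of the U.S. economy.

This reading requires the VAR innovations to span the economy's shocks. When there are more shocks than observed series, the VAR coefficients solve a signal extraction problem and depend on relative variances. In the inflation model of Stock and Watson (2007), for instance, two changing variances make the reduced-form dynamics drift. The underlying question therefore remains. Which time-varying VARs are evidence of a change in propagation, whatever the hidden structure may be, and how rich must that structure be before the evidence disappears?

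This paper answers the question. We call a linear economy with constant impulse responses a *luck economy*, and we measure its richness by the number $m$ of its volatility factors. Its shocks may outnumber the observables and need not be recoverable from them. Their variances may be rough, random and endogenous.

The closest work is of two kinds. In macroeconomics, Benati and Surico (2009) show by example that a pure change in policy can look like luck in a VAR. We study the opposite confusion. Giannone, Lenza and Reichlin (2008) find that the verdict depends on the variables included, and Amir-Ahmadi, Mlikota and Stevanović (2025) trace reduced-form drift to nonlinearity of the structural model. In spectral analysis, Priestley and Subba Rao (1969) test whether a scalar spectrum changes only by a scale factor, and Ahmed, Levin and Wilson (2004) take this as the meaning of luck. This is our case $m=1$. Sums of several modulated stationary processes are also used as noise models, and Cornish (2026) motivates them by truncating a separable expansion of the evolving spectrum. To our knowledge, no earlier work characterizes the VARs that luck can reproduce, or finds the number of factors required.

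We make three contributions, all for stable VARs. The impossibility results assume Gaussian innovations, while the tests need only fourth moments.

1. We identify the testable content of a change in policy. A smoothly varying VAR can be mimicked with a bounded number of factors if and only if its characteristic roots are constant. Of the $d^2p$ coefficient functions in a $d$-variate VAR($p$), only the $dp$ coefficients of the determinant matter for this question.

2. We locate the boundary of testability. When a root moves, luck with $c\log T$ factors is refuted by one test that does not depend on the VAR. Luck with $C\log T$ factors cannot be refuted by any test. The second statement extends to uniformly stable VARs with breaks or random coefficients.

3. We solve the case of one drifting feedback coefficient, with innovation covariance constant up to scale. Here we obtain the exact constant in front of $\log T$, and the exact local rate $T^{-1/(2m)}$ for fixed $m$.

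The proofs use the time-varying spectrum of Dahlhaus (1996). Luck restricts its rank as a function of time and frequency. The converse is harder, because variances and spectra must be positive. We show that positivity costs only a bounded number of extra factors, at any accuracy. The role of conformal moduli in approximating analytic functions is classical (Fisher and Micchelli, 1980), and the local rate resembles moment-matching rates for mixtures (Heinrich and Kahn, 2018).

Section 2 introduces the models and establishes observational equivalence. Section 3 develops the test. Section 4 treats a drifting policy rule, and Section 5 concludes. Appendix A proves the main results, and Appendix B contains the preliminary lemmas.

Throughout, $\|\cdot\|$ is the Euclidean, Frobenius or Hilbert–Schmidt norm, $\|\cdot\|_{op}$ is the spectral norm, and $\|\cdot\|_\infty$ is the supremum norm. For random $X$, $\|X\|_q=(E\|X\|^q)^{1/q}$. We write $s_k(\cdot)$ for the $k$th largest singular value and TV for total variation distance. For a matrix series $g(z)=\sum_{j\in\mathbb Z}g_jz^j$, put $g^*(z)=g(1/z)^\top$. Positive constants $c,C$ may change between appearances. They may depend on the VAR and on the bound $M$ below, but not on $T$.

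## 2 The Time-Varying VAR($p$) Model and Luck Economies

We observe $x_1,\dots,x_T\in\mathbb R^d$. The model of Yan, Gao and Peng (2021) is

$$x_t=a(\tau_t)+\sum_{j=1}^pA_j(\tau_t)x_{t-j}+\omega(\tau_t)\epsilon_t,\qquad \tau_t=t/T,\quad t\le T. \tag{2.1}$$

Write $A_\tau(z)=I-\sum_jA_j(\tau)z^j$ and $\Omega(\tau)=\omega(\tau)\omega(\tau)^\top$. Let $P_T$ be the law of the sample under the causal solution of (2.1).

**Assumption 1.** The functions $a$, $A_j$ and $\omega$ are twice continuously differentiable on $[0,1]$ and constant on $(-\infty,0]$. For every $\tau$, $\Omega(\tau)$ is positive definite and $\det A_\tau(z)\ne0$ for $|z|\le1$.

**Assumption 2.** $\{\epsilon_t,\mathcal F_t\}$ is a martingale difference sequence with $E[\epsilon_t\epsilon_t^\top|\mathcal F_{t-1}]=I$ and $\sup_t\|\epsilon_t\|_4<\infty$.

The VAR is *Gaussian* if the $\epsilon_t$ are i.i.d. $N(0,I)$.

### 2.1 The Luck Hypothesis

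**Definition 2.1.** $\mathcal L(m,M)$ is the set of laws of $(x_1,\dots,x_T)$ generated by

$$x_t=\mu_t+\sum_{j\ge0}C_ju_{t-j},\qquad E[u_tu_t^\top|\mathcal F_{t-1}]=\sum_{k=1}^m v_{kt}S_k. \tag{2.2}$$

Here $\{u_t,\mathcal F_t\}$ is a martingale difference sequence of any finite dimension. The $\mu_t$, $C_j$ and $S_k$ are nonrandom, the *volatility factors* $v_{kt}$ are $\mathcal F_{t-1}$-measurable scalars, and

$$\sum_{j\ge0}(1+j)\sup_t\|C_ju_t\|_4\le M,\qquad \|\mu_t-\mu_{t-1}\|\le M/T. \tag{2.3}$$

All ingredients may depend on $T$.

We denote this hypothesis by $\mathbb H_0(m)$. It covers (2.1) with constant $A_1,\dots,A_p$, for which $m=d(d+1)/2$. It also covers stable linear state space models with $m$ conditionally uncorrelated shocks and bounded fourth moments. Their variances may follow GARCH, stochastic volatility or switching processes.

To mimic (2.1), we shall need only *smooth Gaussian luck economies*:

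$$x_t=\mu(\tau_t)+\sum_{k=1}^mD_k(L)u_{kt},\qquad u_{kt}=v_k(\tau_t)^{1/2}\epsilon_{kt}. \tag{2.4}$$

Here $L$ is the lag operator, $\mu(\tau)=A_\tau(1)^{-1}a(\tau)$, and the $\epsilon_{kt}$ are independent $N(0,I_d)$. Each $D_k$ is a power series with geometrically decaying coefficients. Each $v_k$ is positive, twice continuously differentiable on $[0,1]$, and constant on $(-\infty,0]$.

Economy (2.4) has $dm$ independent scalar shocks. Our thresholds for factors are therefore also thresholds for the number of uncorrelated shocks, up to a factor $d$, and exactly when $d=1$.

**Definition 2.2.** Let $m$ possibly depend on $T$. We call $\mathbb H_0(m)$ *refutable* if some sequence of tests has power tending to one under $P_T$ and, for every $M$, size tending to zero over $\mathcal L(m,M)$. We call it *irrefutable* if $\mathrm{TV}(P_T,Q_T)\to0$ for some fixed $M$ and some $Q_T\in\mathcal L(m,M)$.

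In the irrefutable case, the power of every test exceeds its size by at most $o(1)$.

**Example 1.** Let inflation be $x_{1t}=\epsilon_{1t}$ and the interest rate be $x_{2t}=\theta(\tau_t)x_{1,t-1}+\epsilon_{2t}$, with Gaussian innovations and $0<\theta<1$. Now consider

$$x_{1t}=u_{1t}+u_{2t},\qquad x_{2t}=u_{2,t-1}+u_{3t},$$

with independent Gaussian shocks of variances $1-\theta(\tau_{t+1})$, $\theta(\tau_{t+1})$ and $1-\theta(\tau_t)+\theta(\tau_t)^2$, where $\theta(\tau_{T+1})=\theta(1)$. The two samples have the same covariances, and hence the same law. In the first economy the policy rule drifts. In the second, the central bank follows a fixed rule that responds to one component of inflation.

### 2.2 Observational Equivalence

Put $B_\tau(z)=A_\tau(z)^{-1}\omega(\tau)$. The local spectrum of (2.1) is

$$f_\tau=B_\tau B_\tau^*=\sum_{j\in\mathbb Z}\Gamma_j(\tau)z^j,$$

where $\Gamma_j(\tau)$ is the $j$th autocovariance of the VAR frozen at $\tau$. Let $\mathcal H$ be the Hilbert space of real $d\times d$ series $g=g^*$, with norm $\|g\|^2=\sum_{j\ge0}\|g_j\|^2$. Define $F:L^2[0,1]\to\mathcal H$ and its singular values by

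$$F\varphi=\int_0^1\varphi(\tau)f_\tau\,d\tau,\qquad s_k=s_k(F),\qquad \Delta_m^2=\sum_{k>m}s_k^2.$$

The local spectrum of (2.4) is $\sum_kv_k(\tau)D_kD_k^*$, so the corresponding operator has rank at most $m$. The first theorem is a converse.

**Theorem 2.1.** *Let Assumption 1 hold and let the VAR be Gaussian. There are constants $m_0$, $M$ and $C$ with the following property. For every $m\ge0$ there is an economy (2.4) with at most $m+m_0$ factors, whose $D_k$ and $v_k$ do not depend on $T$, such that its law $Q_T$ belongs to $\mathcal L(m+m_0,M)$ and*

$$\mathrm{TV}(P_T,Q_T)\le C\big(\sqrt T\,\Delta_m+T^{-1/2}\big).$$

The next theorem shows that the singular values are governed by the characteristic roots.

**Theorem 2.2.** *Let Assumption 1 hold. Then $s_{k+1}\le\Delta_k\le Ce^{-ck}$ for all $k$. Moreover:*

1. *If the polynomial $\det A_\tau(z)$ does not depend on $\tau$, then $s_k=0$ for $k>d^2\{p(d-1)+1\}$.*
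2. *Otherwise, $s_k\ge e^{-Ck}$ for all $k\ge1$.*

Roots may be multiple and may cross, and $\Omega(\cdot)$ may move in any way allowed by Assumption 1.

### 2.3 Breaks and Random Coefficients

Smoothness is not needed for a logarithmic number of factors to suffice.

**Theorem 2.3.** *Let $x_t$, $t\in\mathbb Z$, be the causal solution of $x_t=\sum_{j=1}^pA_{jt}x_{t-j}+\omega_t\epsilon_t$, with $\epsilon_t$ i.i.d. $N(0,I)$. The parameter path may be deterministic, or random and independent of $\{\epsilon_t\}$. Suppose that, for constants $M_0$ and $\rho_0\in(0,1)$, the parameters and the companion matrices $\Phi_t$ always satisfy*

$$\|A_{jt}\|,\ \|\omega_t\|,\ \|\omega_t^{-1}\|\le M_0,\qquad \|\Phi_t\cdots\Phi_{t-j+1}\|\le M_0\rho_0^j.$$

*Then, for $T\ge2$, the law of the sample is within total variation $1/T$ of a member of $\mathcal L(\lfloor C\log T\rfloor,M)$ with at most $C\log T$ scalar shocks. The constants $C$ and $M$ depend only on $(d,p,M_0,\rho_0)$. The impulse responses of that member do not depend on the parameter path.*

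Thus one transmission mechanism reproduces all such VARs through changes in its shock variances alone. In this theorem the variances may be rough and may vanish at some dates.

## 3 Testing for a Constant Transmission Mechanism

For an integer $J\ge1$, let $y_t=(x_t-x_{t-2J})/\sqrt2$. This long difference removes the drifting mean. For $3J<t\le T$, let $Y_t\in\mathcal H$ have coefficient $y_ty_{t-j}^\top$ at lags $j=0,\dots,J$, and zero at higher lags. Put $Y_t=0$ for $t\le3J$, and estimate $F$ by

$$\widehat F\varphi=\int_0^1\varphi(\tau)Y_{\lceil T\tau\rceil}\,d\tau.$$

Let $\mathcal V_N$ be the space of functions that are constant on each of $N$ equal subintervals of $[0,1]$. The restriction $\widehat F|\mathcal V_N$ is a matrix with $N$ columns. Its $i$th column is $N^{-1/2}$ times the stacked sample autocovariances of $y_t$ in block $i$.

Set $J=\lceil(\log T)^2\rceil$ and $\lambda_N=J^2\sqrt{N/T}$, and define

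$$\widehat m=\max_{N\in\{1,2,4,\dots\},\ N\le T/4}\#\{k:s_k(\widehat F|\mathcal V_N)>\lambda_N\}. \tag{3.1}$$

We reject $\mathbb H_0(m)$ when $\widehat m>m$.

**Theorem 3.1.** *For every $M$ there is $C$ such that, for all $m$ and all large $T$,*

$$\sup_{Q\in\mathcal L(m,M)}Q(\widehat m>m)\le C/\log T.$$

Hence $\widehat m$ is an asymptotic lower confidence bound for the number of factors in any luck explanation. The next result shows that, for every VAR, the boundary lies where the singular values cross $T^{-1/2}$, up to logarithms and a bounded shift in $m$.

**Theorem 3.2.** *Let Assumptions 1–2 hold, and let $m$ possibly depend on $T$.*

1. *If $s_{m+1}\ge T^{-1/2}(\log T)^5$, then $\mathbb H_0(m)$ is refutable.*
2. *If $s_{m+1}\ge T^{-1/3}(\log T)^5$, then $P_T(\widehat m>m)\to1$.*
3. *If $s_{m+1}\le T^{-1/2}/\log T$ and the VAR is Gaussian, then $\mathbb H_0(m+m_0)$ is irrefutable.*

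The test in part 1 is tailored to the VAR, whereas $\widehat m$ is not. Combining the results so far gives the main dichotomy.

**Corollary 3.1.** *Let Assumption 1 hold and let the VAR be Gaussian.*

1. *If $\det A_\tau(z)$ does not depend on $\tau$, one fixed economy (2.4) satisfies $\mathrm{TV}(P_T,Q_T)=O(T^{-1/2})$.*
2. *Otherwise, there are constants $0<c<C$, depending on the VAR, such that the test (3.1) refutes $\mathbb H_0(m)$ for $m\le c\log T$, while $\mathbb H_0(m)$ is irrefutable for $m\ge C\log T$.*

In case 1 the coefficients and the impulse responses of the VAR may vary greatly. Any consistent test of coefficient constancy then rejects, with probability tending to one, in an economy whose transmission mechanism never changes. Residual diagnostics cannot reveal this, because every statistic has asymptotically the same law under $Q_T$ as under $P_T$.

## 4 A Drifting Policy Rule

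We now compute the threshold when a single feedback coefficient moves.

**Assumption 3.** $A_\tau(z)=A(z)-\theta(\tau)\alpha\beta(z)^\top$ and $\Omega(\tau)=\sigma^2(\tau)\Omega$, where:

1. $A$ is a real matrix polynomial with $A(0)=I$ and $\det A(z)\ne0$ for $|z|\le1$;
2. $\alpha\in\mathbb R^d$, and $\beta$ is a real vector polynomial with $\beta(0)=0$ and $\beta(z)\ne0$ for $|z|=1$;
3. $G(z)=\beta(z)^\top A(z)^{-1}\alpha$ is not identically zero;
4. $\theta$ and $\sigma>0$ are twice continuously differentiable scalar functions, and $\theta$ is not constant.

For example, $\theta$ may be the response of the interest rate to lagged inflation. Since $\det A_\tau=(1-\theta(\tau)G)\det A$, condition 3 says that the coefficient moves the roots. It fails in Example 1.

Let $[\theta_-,\theta_+]$ be the range of $\theta$. Let $\mathcal D$ be the connected component containing this interval of the complex stability region

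$$\{w\in\mathbb C:\ \det(A(z)-w\alpha\beta(z)^\top)\ne0\text{ for all }|z|\le1\}.$$

The proof shows that $\mathcal D$ is bounded and simply connected. Map it conformally onto the unit disc with $\theta_-\mapsto0$, and let $\kappa$ be the absolute value of the image of $\theta_+$. Put

$$\gamma=\operatorname{mod}(\kappa):=\frac\pi2\,\frac{K(\sqrt{1-\kappa^2})}{K(\kappa)},\qquad K(\kappa)=\int_0^{\pi/2}\frac{dv}{\sqrt{1-\kappa^2\sin^2v}}. \tag{4.1}$$

Equivalently, $\mathcal D\setminus[\theta_-,\theta_+]$ is conformally equivalent to the annulus $\{1<|w|<e^\gamma\}$.

**Theorem 4.1.** *Let Assumptions 1–3 hold. Then $s_k^{1/k}\to e^{-\gamma}$, and under $P_T$,*

$$\frac{\widehat m}{\log T}\to_P\frac1{2\gamma}.$$

*For every $\varepsilon\in(0,1)$, the test (3.1) refutes $\mathbb H_0(m)$ if $m\le(1-\varepsilon)\log T/(2\gamma)$. If the VAR is Gaussian, $\mathbb H_0(m)$ is irrefutable if $m\ge(1+\varepsilon)\log T/(2\gamma)$.*

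The constant depends on the path of policy only through its range.

**Example 2.** For a scalar AR(1) with coefficient $\theta(\tau)$, $\mathcal D$ is the unit disc and $\kappa=(\theta_+-\theta_-)/(1-\theta_+\theta_-)$. If persistence falls from $0.9$ to $0.5$, then $\kappa=8/11$ and $\gamma\approx1.53$. The threshold is asymptotically about $0.33\log T$ shocks. On the exponential scale, each additional shock multiplies the sample size needed to refute luck by $e^{2\gamma}\approx21$.

We next fix $m$ and consider local alternatives.

**Theorem 4.2.** *Let Assumptions 1–3 hold with $\theta=d_T\vartheta$, where $0<d_T\to0$, and where $\vartheta$ and all other ingredients are fixed. Fix $m\ge1$.*

1. *If $\sqrt T\,d_T^m\to\infty$, then $\mathbb H_0(m)$ is refutable. If $\sqrt T\,d_T^m\ge(\log T)^5$, the test (3.1) refutes it.*
2. *If $\sqrt T\,d_T^m\to0$ and the VAR is Gaussian, then $\mathbb H_0(m)$ is irrefutable.*

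With bandwidth $T^{-1/5}$, the test of Yan, Gao and Peng (2021, Corollary 3.1) detects coefficient drift of size $T^{-9/20}$. By Theorem 4.2, attributing the drift to policy already requires size $T^{-1/4}$ when two volatility factors are admitted.

## 5 Conclusions and Discussion

A rejection of constant VAR coefficients does not by itself establish a change in transmission. For smooth stable Gaussian VARs, the evidence survives every bounded number of hidden volatility factors exactly when the characteristic roots move. Even then, it is exhausted by a number of factors of order $\log T$.

The results have three limits. First, the impossibility statements concern Gaussian VARs and unrestricted impulse responses. Non-Gaussian information, further observables or cross-equation restrictions may add testable content. Second, the explicit constant requires Assumption 3. For other VARs, Theorem 3.2 gives the threshold through the singular values. Third, the cutoffs in (3.1) are conservative choices for the asymptotic theory, and we make no claim about their calibration in small samples.

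## Appendix A

### A.1 Notation

Let $\rho$ be as in Lemma B.1. For a matrix series $g$, put

$$|g|=\sum_{j\in\mathbb Z}\rho^{-|j|/10}\|g_j\|_{op}.$$

This is a Banach algebra norm with $|I|=1$ and $|g^*|=|g|$. We call $g$ *one-sided* if $g_j=0$ for $j<0$.

Let $\varphi_k$ and $\psi_k$ be orthonormal singular systems of $F$, so that $F\varphi_k=s_k\psi_k$. Only indices with $s_k>0$ are used. Put

$$\ell_k(\tau)=\langle f_\tau,\psi_k\rangle=s_k\varphi_k(\tau),\qquad f_\tau^{(m)}=\sum_{k\le m}\ell_k(\tau)\psi_k.$$

Then $\Delta_m^2=\int\|f_\tau-f_\tau^{(m)}\|^2d\tau$. By the Eckart–Young theorem, this is the minimum of $\int\operatorname{dist}(f_\tau,V)^2d\tau$ over subspaces $V$ of dimension at most $m$.

The series that vanish at all lags $j\ge n$ form a space of dimension at most $nd^2$. Lemma B.1 therefore gives, for all $m$ and $n$,

$$s_{m+1}\le\Delta_m\le C\rho^{m/d^2},\qquad \Delta_m^2\le ns_{m+1}^2+C\rho^{2n/d^2}. \tag{A.1}$$

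Finally, for $g\in\mathcal H$, let $\Lambda_Jg\in\mathcal H$ have coefficient $g_j-(g_{j+2J}+g_{j-2J})/2$ at lags $0\le j\le J$, and zero at higher lags. Then $\Lambda_Jg\to g$ as $J\to\infty$, and $\|\Lambda_JF-F\|\le C\rho^J$.

### A.2 Proofs of the Main Results

**Proof of Theorem 2.1.**

*Step 1: the singular expansion converges absolutely.* For $\ell\in C^2[0,1]$ and $0<h\le1$, compare $\ell$ with its tangent line on an interval of length $h$. This gives

$$\|\ell\|_\infty+\|\ell'\|_\infty\le C\big(h^{-3/2}\|\ell\|_{L^2}+h\|\ell''\|_\infty\big).$$

We have $\|\ell_k\|_{L^2}=s_k$, and $\|\ell_k''\|_\infty\le C$ by Lemma B.1. Take $h=(s_k/s_1)^{2/5}$. Also, since $\psi_k=F\varphi_k/s_k$, its $j$th coefficient has norm at most $\min(1,C\rho^{|j|}/s_k)\le C\rho^{|j|/5}s_k^{-1/5}$. Consequently,

$$\|\ell_k\|_\infty+\|\ell_k'\|_\infty\le C_1s_k^{2/5},\qquad |\psi_k|\le C_1s_k^{-1/5}. \tag{A.2}$$

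By (A.1) and (A.2), $f_\tau^{(m)}$ converges in $|\cdot|$, uniformly in $\tau$. The limit equals $f_\tau$ almost everywhere, and hence everywhere by continuity.

*Step 2: a reserve of white noise.* The norms $|B_\tau|$ and $|B_\tau^{-1}|$ are bounded. By Lemma B.2, there are $c_0>0$ and $m_1$ such that, for all $m\ge m_1$ and all $\tau$,

$$f_\tau^{(m)}-c_0I=DD^*\quad\text{for some one-sided }D\text{ with }|D|\le C. \tag{A.3}$$

*Step 3: a positive decomposition.* Given $\eta>0$, choose points $t_1,\dots,t_N\in[0,1]$ and smooth, strictly positive functions $\pi_i$ with

$$\sum_i\pi_i(\tau)=1,\qquad\sum_i\pi_i(\tau)|\tau-t_i|\le\eta.$$

A fine partition of unity, mixed with a small multiple of equal weights, has these properties. Define

$$\tilde\ell_k=\ell_k-\sum_i\pi_i\,\ell_k(t_i),\qquad a_k=2C_1\eta s_k^{2/5},\qquad b_k=8|\psi_k|.$$

By (A.2), $\|\tilde\ell_k\|_\infty\le a_k/2$ and $\sum_ka_kb_k\le C\eta$. Fix $\eta$ so that $\sum_ka_kb_k\le c_0/4$. This fixes $N$ independently of $m$.

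Put $v_k=b_k(\tilde\ell_k+a_k)$, which is strictly positive. Expanding the right side verifies the identity

$$\begin{aligned}f_\tau^{(m)}={}&\sum_{i=1}^N\pi_i(\tau)\big(f_{t_i}^{(m)}-c_0I\big)+\sum_{k\le m}v_k(\tau)\Big(I+\frac{\psi_k}{b_k}\Big)\\&+\frac{c_0}2\Big(I-\frac2{c_0}\sum_{k\le m}a_k\psi_k\Big)+\Big(\frac{c_0}2-\sum_{k\le m}v_k(\tau)\Big)I.\end{aligned} \tag{A.4}$$

Each of these at most $N+m+2$ terms is a scalar function of $\tau$ times a series that does not depend on $\tau$. All the scalar functions are positive. In particular, the last is at least $c_0/2-\frac32\sum_ka_kb_k\ge c_0/8$.

For $m\ge m_1$, each series has the form $DD^*$ with $D$ one-sided and $|D|\le C$. For the first sum this is (A.3). For the other terms it follows from Lemma B.2 with $B=I$, since $|\psi_k/b_k|=1/8$ and $(2/c_0)\sum_ka_k|\psi_k|\le1/16$.

*Step 4: total variation.* By (A.2), $\|v_k\|_\infty+\|v_k'\|_\infty\le Cs_k^{1/5}$. By (A.1), Lemma B.4 therefore applies to (A.4) with constants independent of $m$.

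The residual $f_\tau-f_\tau^{(m)}$ is a fixed orthogonal projection of $f_\tau$. It is thus Lipschitz in $\tau$, uniformly in $m$, and

$$\sum_{t=1}^T\|f_{\tau_t}-f_{\tau_t}^{(m)}\|^2\le2T\Delta_m^2+C/T.$$

This proves the bound for $m\ge m_1$. For $m<m_1$, use the economy constructed for $m_1$. The theorem holds with $m_0=m_1+N+2$. ∎

**Proof of Theorem 2.2.** The upper bound is (A.1).

(1). Let $q=\det A_\tau$. Then $f_\tau=\operatorname{adj}(A_\tau)\,\Omega(\tau)\operatorname{adj}(A_\tau)^*/(qq^*)$. The numerator lies in $\mathcal H$ and vanishes at lags above $p(d-1)$, while the denominator is fixed. This gives the stated bound on the rank.

(2). Let $\Phi(\tau)$ be the companion matrix. Its characteristic polynomial is $\chi_\tau(z)=z^{dp}\det A_\tau(1/z)$.

*Step 1: a moving root.* On some open interval, $\partial_\tau\chi_\tau$ is never the zero polynomial. Choose $\tau_*$ in this interval to maximize the number of distinct roots, and surround those roots by small disjoint discs.

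For $\tau$ near $\tau_*$, Rouché's theorem preserves the number of roots in each disc, counted with multiplicity. By maximality, the roots within each disc coincide. Each root, multiplied by its multiplicity, equals $(2\pi\mathrm i)^{-1}\oint z\,\partial_z\chi_\tau/\chi_\tau\,dz$, and so is continuously differentiable in $\tau$.

At least one root $\lambda(\tau)$ has $\lambda'(\tau_*)\ne0$. Hence, on a short interval $[t_0,t_0+h]$,

$$|\chi_{\tau'}(\lambda(\tau))|\ge c|\tau-\tau'|^{dp}\quad\text{for all }\tau,\tau'. \tag{A.5}$$

*Step 2: linear maps that separate dates.* Let $\Sigma(\tau)$ be the covariance matrix of $(x_t^\top,\dots,x_{t-p+1}^\top)^\top$ in the frozen VAR. It is continuous and positive definite. The $(i,j)$ block of $\Phi(\tau)^l\Sigma(\tau)$ is $\Gamma_{l-i+j}(\tau)$.

For a real polynomial $q=\sum_lq_lz^l$ and $g\in\mathcal H$, define the block matrix $\mathcal T_qg=\sum_lq_l(g_{l-i+j})_{i,j=1}^p$. Then

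$$\mathcal T_qf_\tau=q(\Phi(\tau))\Sigma(\tau),\qquad \|\mathcal T_qg\|\le p\|g\|\sum_l|q_l|.$$

Fix $t_1\in[t_0,t_0+h/k]$, and put $t_i=t_1+(i-1)h/k$ for $i\le k$. Let $q^{(i)}=\prod_{j\ne i}\chi_{t_j}$. The absolute values of its coefficients sum to at most $e^{Ck}$.

The Cayley–Hamilton theorem gives $\mathcal T_{q^{(i)}}f_{t_j}=0$ for $j\ne i$. On the other hand, $q^{(i)}(\lambda(t_i))$ is an eigenvalue of $q^{(i)}(\Phi(t_i))$. So (A.5) gives

$$\|\mathcal T_{q^{(i)}}f_{t_i}\|\ge c\,|q^{(i)}(\lambda(t_i))|\ge c^k\Big(\frac{(i-1)!\,(k-i)!}{k^{k-1}}\Big)^{dp}\ge e^{-Ck},$$

because the fraction is at least $(2e)^{-k}$. Applying these maps to a linear combination of the $f_{t_j}$, we obtain

$$\Big\|\sum_{j=1}^kb_jf_{t_j}\Big\|\ge e^{-Ck}\quad\text{for every unit vector }b\in\mathbb R^k. \tag{A.6}$$

*Step 3: integration.* The $k$ vectors $f_{t_j}^{(k-1)}$ are linearly dependent. Apply (A.6) to a unit vector $b$ with $\sum_jb_jf_{t_j}^{(k-1)}=0$. The Cauchy–Schwarz inequality gives

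$$\sum_{j=1}^k\|f_{t_j}-f_{t_j}^{(k-1)}\|^2\ge e^{-Ck}.$$

As $t_1$ varies, the points $t_j$ sweep out non-overlapping intervals. Integrating over $t_1$ therefore yields $\Delta_{k-1}^2\ge(h/k)e^{-Ck}$. The second inequality in (A.1), with $m=k-1$ and $n$ a large multiple of $k$, now gives $s_k\ge e^{-Ck}$. ∎

**Proof of Theorem 2.3.** First fix the parameter path. Consider matrices indexed by pairs (date, component). Let $\|\cdot\|_S$ be the larger of the maximal absolute row sum and the maximal absolute column sum. This norm is submultiplicative. All bounds below are uniform over paths.

Write $x=B\epsilon$ and $\epsilon=Wx$, so that $BW=I$. The entries of $B$ decay geometrically away from the diagonal, and $W$ is banded with bounded entries. Choose $c_0>0$ with $c_0\|WW^\top\|_S\le1/2$. Put

$$S=B(I-c_0WW^\top)^{1/2},$$

where the square root is given by the binomial series. The covariance matrix of $x$ is then $\Sigma=BB^\top=SS^\top+c_0I$.

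Truncate $B$ and the binomial series, and round the entries of the product. This gives a matrix $\tilde S$ with $\|SS^\top-\tilde S\tilde S^\top\|_S\le c_0/2$. It has a fixed bandwidth, and its entries lie in a fixed finite set. Every column of $\tilde S$ is therefore a time shift of one of finitely many finitely supported patterns.

The matrix $\Sigma-\tilde S\tilde S^\top$ is diagonally dominant with positive diagonal. Its entries at time distance $j$ are at most $C(1+j)\rho_0^j$ in absolute value. Let $R$ be obtained from it by deleting the entries at time distance greater than $J=\lceil C\log T\rceil$. As for any symmetric diagonally dominant matrix (Barker and Carlson, 1975),

$$R=\sum_{i<l}|R_{il}|(\mathbf e_i\pm\mathbf e_l)(\mathbf e_i\pm\mathbf e_l)^\top+\sum_i\Big(R_{ii}-\sum_{l\ne i}|R_{il}|\Big)\mathbf e_i\mathbf e_i^\top,$$

where the $\mathbf e_i$ are coordinate vectors and the sign is that of $R_{il}$. Up to time shifts, these vectors form at most $2d^2(J+1)+d$ patterns.

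Assign one scalar shock to each pattern of $\tilde S$ or $R$, with that pattern as its impulse response. Let its variance at date $t$ be the total weight with which the pattern starting at $t$ occurs in these decompositions. Take the shocks to be independent and Gaussian. The resulting economy has $O(\log T)$ shocks and covariance matrix $\tilde S\tilde S^\top+R$.

In this economy $E\|C_ju_t\|^2\le C(1+j)\rho_0^j$, so (2.3) holds with $\mu_t=0$. On the sample, its covariance matrix differs from $\Sigma\ge c_0I$ by at most $C\sqrt T\,J\rho_0^J$ in Frobenius norm. If the constant in $J$ is large enough, Lemma B.3 gives total variation at most $1/T$.

For a random path, apply this construction path by path, and include the path in every $\mathcal F_t$. The variances are measurable functions of the path, and the bound is preserved under mixing. ∎

**Proof of Theorem 3.1.** The normalized block indicators have total variation $2\sqrt N\le\sqrt T$, so Lemma B.5 applies to each $\mathcal V_N$. By Weyl's and Markov's inequalities,

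$$Q\{s_{m+1}(\widehat F|\mathcal V_N)>\lambda_N\}\le\frac{CJ^3N/T}{\lambda_N^2}=\frac CJ.$$

There are at most $\log_2T$ values of $N$, and $J\ge(\log T)^2$. A union bound completes the proof. ∎

The same argument applies under $P_T$, using Lemma B.5(2) and $\|\Lambda_JF-F\|\le C\rho^J$. It shows that, with probability tending to one,

$$|s_k(\widehat F|\mathcal V_N)-s_k(F|\mathcal V_N)|\le\lambda_N/2\quad\text{for all }k\text{ and all }N\text{ in (3.1)}. \tag{A.7}$$

**Proof of Theorem 3.2.**

(1). By (A.1), $m+1\le C\log T$. Let $\mathcal V=\operatorname{span}(\varphi_1,\dots,\varphi_{m+1})$. By (A.2), each of these functions has total variation at most $C/s_{m+1}$, which is below $\sqrt T$ for large $T$.

Reject when $s_{m+1}(\widehat F|\mathcal V)>J^2\sqrt{(m+1)/T}$, with $J$ as in (3.1). By Lemma B.5(1), the size is $O(1/J)$. The cutoff is $O(T^{-1/2}(\log T)^{9/2})=o(s_{m+1})$, and $s_{m+1}(F|\mathcal V)=s_{m+1}$. By Lemma B.5(2), the power tends to one.

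(2). Since $f_\tau$ is Lipschitz, replacing it by its block averages changes $F$ by at most $C/N$ in norm. Hence $s_k(F|\mathcal V_N)\ge s_k-C/N$. Apply (A.7) with $N$ of order $T^{1/3}$, for which $\lambda_N=O(T^{-1/3}(\log T)^4)$.

(3). In (A.1), take $n$ to be a large multiple of $\log T$. Then $T\Delta_m^2\le C/\log T$, and Theorem 2.1 applies. ∎

**Proof of Corollary 3.1.** In case 1, Theorem 2.2 gives a fixed $m$ with $\Delta_m=0$, and Theorem 2.1 applies. In case 2, Theorem 2.2 gives $s_{m+1}\ge T^{-1/4}$ for $m\le c\log T$, and $s_{m-m_0+1}\le1/T$ for $m\ge C\log T$, when $T$ is large. Now apply Theorems 3.1 and 3.2. ∎

**Proof of Theorem 4.1.** We use three classical facts.

- The unit disc slit along $[0,\kappa]$ is conformally equivalent to $\{1<|w|<e^{\operatorname{mod}(\kappa)}\}$. The function $\operatorname{mod}$ is continuous and strictly decreasing (Lehto and Virtanen, 1973, Section II.2).
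- Normalized Riemann maps converge locally uniformly when bounded simply connected domains converge to their kernel (Pommerenke, 1992, Theorem 1.8). For decreasing domains, the kernel is the largest domain that contains the base point and lies in all of them.
- Let $\mathcal E_R$ be the interior of the ellipse with foci $\pm1$ and sum of semiaxes $R$. A bounded holomorphic function on $\mathcal E_R$ has Chebyshev coefficients of order $O(R^{-k})$ (Trefethen, 2013, Theorem 8.1). Taking inner products extends this to Hilbert-valued functions.

*Step 1: conformal maps.* For $0<r\le1$, let $Z_r=\{1/G(z):|z|\le r\}$, a subset of the Riemann sphere. It is compact and connected. Since $G(0)=0$ and $G$ is not constant, $1/G$ is an open map. Hence $Z_r$ contains a neighbourhood of infinity, and $Z_r\subset\operatorname{int}Z_{r'}$ for $r<r'$.

The stability region is the complement of $Z_1$. Let $\mathcal D_r$ be the component of the complement of $Z_r$ that contains $[\theta_-,\theta_+]$, so that $\mathcal D_1=\mathcal D$. It is bounded and symmetric about the real axis. It is simply connected because $Z_r$ is connected.

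Normalize the Riemann map of $\mathcal D_r$ to vanish at $\theta_-$ with positive derivative. By symmetry, it sends $[\theta_-,\theta_+]$ onto an interval $[0,\kappa_r]$. The union of the $Z_r$ over $r<1$ is dense in $Z_1$, so the kernel of $\mathcal D_r$ as $r\uparrow1$ is $\mathcal D$. Therefore

$$R_r:=e^{\operatorname{mod}(\kappa_r)}\to R_1=e^\gamma\qquad(r\uparrow1). \tag{A.8}$$

The map $w\mapsto(w+1/w)/2$ sends $\{1<|w|<R_r\}$ onto $\mathcal E_{R_r}\setminus[-1,1]$. Hence the Riemann map of $\mathcal E_{R_r}$, normalized at $-1$, also sends $[-1,1]$ onto $[0,\kappa_r]$. Composition gives a conformal bijection $\zeta_r:\mathcal D_r\to\mathcal E_{R_r}$ that sends $[\theta_-,\theta_+]$ onto $[-1,1]$.

*Step 2: upper bound.* Define

$$H(w)=\{A(z)-w\alpha\beta(z)^\top\}^{-1}\,\Omega\,\{A(1/z)-w\alpha\beta(1/z)^\top\}^{-\top}.$$

This is holomorphic on $\mathcal D$, with values in the square-integrable matrix functions on $|z|=1$. Moreover, $f_\tau=\sigma^2(\tau)H(\theta(\tau))$.

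The Chebyshev coefficients of $H\circ\zeta_1^{-1}$ lie in $\mathcal H$, and they are $O(R^{-k})$ for each $1<R<e^\gamma$. Keeping the first $k$ of them shows that

$$\Delta_k\le C_RR^{-k}. \tag{A.9}$$

*Step 3: recovering a Cauchy transform.* Direct multiplication gives

$$\beta^\top(A-w\alpha\beta^\top)^{-1}=\frac{\beta^\top A^{-1}}{1-wG}.$$

The scalar function $h_0(z)=\beta(z)^\top H(0)\beta(1/z)$ is continuous and positive on $|z|=1$. It follows that

$$\frac{G-G^*}{h_0}\,\beta(z)^\top H(w)\beta(1/z)=\frac G{1-wG}-\frac{G^*}{1-wG^*}.$$

For real $w$ in the stability region, the first term on the right has only positive powers of $z$, and the second has only negative powers. Replace $H(w)$ on the left by a general element of $\mathcal H$, and keep the positive powers. This defines a bounded linear map $\mathcal A$ from $\mathcal H$ to the Hardy space $H^2$ of the disc, with

$$\mathcal AH(w)=G/(1-wG). \tag{A.10}$$

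Fix $r<r'<1$. Evaluation at points with $|z|\le r'$ is uniformly bounded on $H^2$. Evaluating $\mathcal AF\varphi$ at such points gives, for every $\varphi\in L^2[0,1]$,

$$\Big|\int_0^1\frac{\varphi(\tau)\sigma^2(\tau)}{w-\theta(\tau)}\,d\tau\Big|\le C\|F\varphi\|\qquad\text{for all finite }w\in Z_{r'}. \tag{A.11}$$

*Step 4: lower bound.* We have $\partial\mathcal D_r\subset Z_r\subset\operatorname{int}Z_{r'}$. So, for a fixed $R'<R_r$ close enough to $R_r$, the contour $\zeta_r^{-1}(\partial\mathcal E_{R'})$ lies in $Z_{r'}$. It winds once around $[\theta_-,\theta_+]$.

Let $q$ be a real polynomial of degree less than $k$ with $\max_{[-1,1]}|q|=1$. Put

$$U(\tau)=\sigma^2(\tau)\,q(\zeta_r(\theta(\tau))).$$

Bernstein's inequality gives $|q|\le R_r^k$ on $\mathcal E_{R_r}$. Represent $q(\zeta_r(\theta(\tau)))$ by Cauchy's formula on the contour, and use (A.11). This gives

$$|\langle\varphi,U\rangle|\le CR_r^k\|F\varphi\|\qquad\text{for all }\varphi\in L^2[0,1]. \tag{A.12}$$

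Markov's polynomial inequality gives $|q'|\le k^2$ on $[-1,1]$, so $\|U'\|_\infty\le Ck^2$. Since $\zeta_r\circ\theta$ maps onto $[-1,1]$, we also have $\|U\|_\infty\ge c$. Together these imply $\|U\|_{L^2}\ge c/k$.

Let $\varphi$ be the orthogonal projection of $U$ on $\mathcal V_N$. It differs from $U$ by at most $Ck^2/N$. Thus $\|\varphi\|_{L^2}\ge c/(2k)$ whenever $N\ge C_2k^3$, for a large constant $C_2$. Since $\langle\varphi,U\rangle=\|\varphi\|_{L^2}^2$, (A.12) yields

$$\|F\varphi\|\ge ck^{-1}R_r^{-k}\|\varphi\|_{L^2}.$$

These projections and their multiples form a $k$-dimensional subspace of $\mathcal V_N$. Therefore

$$s_k\ge s_k(F|\mathcal V_N)\ge ck^{-1}R_r^{-k}\qquad(N\ge C_2k^3), \tag{A.13}$$

with constants depending on $r$. Relations (A.8), (A.9) and (A.13) prove that $s_k^{1/k}\to e^{-\gamma}$.

*Step 5: the threshold.* Let $k=\lceil(1-\varepsilon)\log T/(2\gamma)\rceil+1$, and let $N$ be a power of two of order $(\log T)^4$. For $r$ close to one, (A.13) gives $s_k(F|\mathcal V_N)\ge T^{-1/2+\varepsilon/4}>2\lambda_N$ when $T$ is large. By (A.7), $\widehat m\ge k$ with probability tending to one.

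Next let $k=\lceil(1+\varepsilon/2)\log T/(2\gamma)\rceil$. By (A.9), $\sqrt T\Delta_{k-1}\to0$. In particular, $s_k\le\lambda_N/2$ for all $N$ when $T$ is large. By (A.7), $\widehat m<k$ with probability tending to one.

This proves the limit of $\widehat m/\log T$. Theorem 3.1 gives the size of the test, and Theorem 2.1 with $m=k-1$ gives irrefutability. ∎

**Proof of Theorem 4.2.** For large $T$, Assumption 1 holds uniformly, so the constants in Appendix B and the statement (A.7) are uniform as well.

For small $w$, a Neumann series gives $H(w)=\sum_{k\ge0}w^kH_k$, with $H_k\in\mathcal H$ and convergence in $|\cdot|$. By (A.10), $\mathcal AH_k=G^{k+1}$. Since $G$ is not constant, the $H_k$ are linearly independent.

(1). The functions $\sigma^2\vartheta^k$, $0\le k\le m$, are linearly independent. Fix a power of two $N$ large enough that their projections on $\mathcal V_N$ are independent. Fix $J$ large enough that $\Lambda_JH_0,\dots,\Lambda_JH_m$ are independent.

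For a unit vector $\varphi$ in the span of those projections,

$$\Lambda_JF\varphi=\sum_{k=0}^md_T^k\langle\varphi,\sigma^2\vartheta^k\rangle\Lambda_JH_k+O(d_T^{m+1}).$$

The vector of inner products is bounded away from zero. Hence $s_{m+1}(\Lambda_JF|\mathcal V_N)\ge c_1d_T^m$ for some $c_1>0$ and all large $T$.

With these fixed $J$ and $N$, reject when $s_{m+1}(\widehat F|\mathcal V_N)>c_1d_T^m/2$. By Lemma B.5, both error probabilities are $O(T^{-1}d_T^{-2m})$. The same calculation without $\Lambda_J$ gives $s_{m+1}(F|\mathcal V_N)\ge cd_T^m$. The claim about $\widehat m$ then follows from (A.7).

(2). We have $H_0=BB^*$ with $B=A^{-1}\Omega^{1/2}$. By Lemma B.2, there is a fixed $\eta>0$ such that each of the $m$ series

$$E_0=H_0-\eta\sum_{k=1}^{m-1}H_k,\qquad E_k=H_0+\eta H_k\quad(1\le k<m)$$

has the form $DD^*$, with $D$ one-sided and $|D|<\infty$. Put

$$\pi_0=\frac1m\Big(1-\frac1\eta\sum_{k=1}^{m-1}\theta^k\Big),\qquad \pi_k=\pi_0+\frac{\theta^k}\eta\quad(1\le k<m).$$

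These functions sum to one, and they are positive for large $T$. Moreover,

$$\sum_{k<m}\sigma^2\pi_kE_k=\sigma^2\sum_{k<m}\theta^kH_k=f_\tau+O(d_T^m)$$

uniformly in $\tau$. Lemma B.4 gives an economy with $m$ factors at total variation distance $O(\sqrt T\,d_T^m+T^{-1/2})$. ∎

## Appendix B

### B.1 Preliminary Lemmas

The first lemma is essentially Proposition 2.1 of Yan, Gao and Peng (2021), in the form needed here.

**Lemma B.1.** *Under Assumptions 1–2, there is $\rho\in(0,1)$ such that:*

1. *the $j$th coefficient of $B_\tau$, the matrix $\Gamma_j(\tau)$, and their first two derivatives in $\tau$ have norm at most $C\rho^{|j|}$;*
2. *$x_t=Ex_t+\sum_{j\ge0}B_{j,t}\epsilon_{t-j}$, where $\|B_{j,t}\|\le C\rho^j$, and*
$$\|Ex_t-\mu(\tau_t)\|\le C/T,\qquad\|\operatorname{Cov}(x_t,x_{t-j})-\Gamma_j(\tau_t)\|\le C\rho^j/T\quad(j\ge0);$$
3. *the covariance matrix of the stacked sample is at least $cI$.*

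The second is a standard perturbative form of Wiener–Hopf factorization.

**Lemma B.2.** *Let $B$ be one-sided with $|B|,|B^{-1}|<\infty$. If $g=g^*$ and $|B^{-1}|^2|g|\le1/8$, then $BB^*+g=DD^*$ for a one-sided $D$ with $|D|\le\frac54|B|$.*

**Lemma B.3.** *If $\Sigma\ge cI$, then*
$$\mathrm{TV}\{N(\mu,\Sigma),N(\mu',\Sigma')\}\le C(\|\Sigma-\Sigma'\|+\|\mu-\mu'\|),$$
*where $C$ depends only on $c$.*

**Lemma B.4.** *Let Assumption 1 hold and let the VAR be Gaussian. Suppose that (2.4) satisfies $|D_k|\le C_0$ and $\sum_k(\|v_k\|_\infty^{1/2}+\|v_k'\|_\infty)\le C_0$. Put $f_\tau^\circ=\sum_kv_k(\tau)D_kD_k^*$. Then its law $Q_T$ belongs to $\mathcal L(m,M)$, and*
$$\mathrm{TV}(P_T,Q_T)\le C\Big(\sum_{t=1}^T\|f_{\tau_t}-f_{\tau_t}^\circ\|^2+\frac1T\Big)^{1/2}.$$
*The constants $M$ and $C$ depend only on $C_0$ and the VAR.*

**Lemma B.5.** *Let $3J<T$. Let $\mathcal V\subset L^2[0,1]$ have an orthonormal basis of $n$ functions, each of total variation at most $\sqrt T$ when extended by zero.*

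1. *Under any member of $\mathcal L(m,M)$, there is a random operator $F^0$ on $\mathcal V$, of rank at most $m$, with $E\|\widehat F|\mathcal V-F^0\|^2\le CJ^3n/T$. Here $C$ depends only on $M$.*
2. *Under Assumptions 1–2, $E\|(\widehat F-\Lambda_JF)|\mathcal V\|^2\le CJ^3n/T$.*

### B.2 Proofs of the Preliminary Lemmas

**Proof of Lemma B.1.**

(1). By compactness, $B_\tau(z)$ and its first two $\tau$-derivatives are holomorphic and uniformly bounded on a disc of radius greater than one. Cauchy's estimates bound their coefficients, and convolution gives the bounds for $\Gamma_j$.

(2). Choose $l$ with $\|\Phi(\tau)^l\|\le1/4$ for all $\tau$. For large $T$, every product of $l$ consecutive companion matrices has norm at most $1/2$. For each of the finitely many other $T$, only finitely many factors differ from $\Phi(0)$. Thus products of $j$ consecutive companion matrices are $O(\rho^j)$, and iterating (2.1) gives the moving average representation.

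Replacing the factors one at a time by $\Phi(\tau_t)$ shows that $B_{j,t}$ differs from the $j$th coefficient of $B_{\tau_t}$ by $O(j^2\rho^j/T)$. The same holds for the terms of the mean. Summing, and slightly increasing $\rho$, gives the two bounds.

(3). The sample is the sum of a linear function of $(\epsilon_1,\dots,\epsilon_T)$ and an uncorrelated presample term. By (2.1), the inverse of that linear function is a banded matrix with bounded entries, and so has bounded spectral norm. ∎

**Proof of Lemma B.2.** Put $\tilde g=B^{-1}g(B^{-1})^*$, so that $|\tilde g|\le1/8$. For a series $y$, let $\Pi y=y_0/2+\sum_{j>0}y_jz^j$. The map $X\mapsto\Pi(\tilde g-XX^*)$ sends the set of one-sided series with $|X|\le1/4$ into itself. It is a contraction there, with constant $1/2$.

Its fixed point satisfies $X+X^*=\tilde g-XX^*$, that is, $I+\tilde g=(I+X)(I+X)^*$. Take $D=B(I+X)$. ∎

**Proof of Lemma B.3.** We may assume that $\|\Sigma-\Sigma'\|\le c/2$, since otherwise the bound is trivial. The eigenvalues $\nu_i$ of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ then lie in $[-1/2,1/2]$. Twice the Kullback–Leibler divergence of the second law from the first is

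$$\sum_i\{\nu_i-\log(1+\nu_i)\}+\|\Sigma^{-1/2}(\mu-\mu')\|^2\le c^{-2}\|\Sigma-\Sigma'\|^2+c^{-1}\|\mu-\mu'\|^2.$$

Pinsker's inequality completes the proof. ∎

**Proof of Lemma B.4.** The sum in (2.3) is at most $C\sum_k\|v_k\|_\infty^{1/2}|D_k|$, and $\mu$ is Lipschitz. This gives membership in $\mathcal L(m,M)$. Under $Q_T$, for $j\ge0$,

$$\operatorname{Cov}(x_t,x_{t-j})=\sum_k\sum_{i\ge0}D_{k,i+j}D_{k,i}^\top\,v_k(\tau_{t-i-j}).$$

Replacing $v_k(\tau_{t-i-j})$ by $v_k(\tau_t)$ gives the $j$th coefficient of $f_{\tau_t}^\circ$. The errors, summed over $j$, are at most

$$\frac1T\sum_k\|v_k'\|_\infty\sum_{i,j\ge0}(i+j)\|D_{k,i+j}\|\,\|D_{k,i}\|\le\frac CT.$$

By Lemma B.1, the squared Frobenius distance between the two covariance matrices is therefore at most $4\sum_t\|f_{\tau_t}-f_{\tau_t}^\circ\|^2+C/T$. The squared distance between the means is at most $C/T$. Apply Lemmas B.1(3) and B.3. ∎

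**Proof of Lemma B.5.** Fix a basis function $\varphi$. Put $w_t=\int_{(t-1)/T}^{t/T}\varphi$ for $3J<t\le T$, and $w_t=0$ for all other integers $t$. Then $\widehat F\varphi=\sum_tw_tY_t$. The Cauchy–Schwarz inequality and the bound on total variation give

$$\sum_t|w_t|\le1,\qquad\sum_tw_t^2\le T^{-1},\qquad\sum_t|w_{t+1}-w_t|\le T^{-1/2}. \tag{B.1}$$

In both models we can write $y_t=Ey_t+\sum_{i\ge0}\xi_{t-i,i}$, where $\|Ey_t\|\le CJ/T$. Under (2.2),

$$\xi_{t,i}=\tilde C_iu_t,\qquad\tilde C_i=(C_i-C_{i-2J})/\sqrt2.$$

Under (2.1), $\xi_{t,i}=(B_{i,t+i}-B_{i-2J,t+i-2J})\epsilon_t/\sqrt2$. Coefficients at negative lags are zero. In both cases $\xi_{t,i}$ is a martingale difference in $t$, and $\delta_i=\sup_t\|\xi_{t,i}\|_4$ satisfies

$$\sum_i\delta_i\le C,\qquad\sum_ii\,\delta_i\le CJ.$$

Fix $0\le j\le J$ and expand $\sum_tw_ty_ty_{t-j}^\top$. The terms involving a mean have $L^2$ norm at most $CJ/T$. The remaining terms are

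$$\sum_{i,l\ge0}\sum_tw_t\,\xi_{t-i,i}\,\xi_{t-j-l,l}^\top.$$

If $i\ne j+l$, the summands in $t$ are martingale differences, indexed by the later of their two dates. If $i=j+l$, they become martingale differences after their conditional means are subtracted. By (B.1), all these martingale sums together have $L^2$ norm at most $T^{-1/2}\sum_{i,l}\delta_i\delta_l\le CT^{-1/2}$. What is left is

$$\sum_{l\ge0}\sum_tw_{t+j+l}\,E[\xi_{t,j+l}\xi_{t,l}^\top|\mathcal F_{t-1}]. \tag{B.2}$$

(1). Replace $w_{t+j+l}$ by $w_t$ in (B.2). By (B.1), the error has $L^2$ norm at most

$$T^{-1/2}\sum_l(j+l)\delta_{j+l}\delta_l\le CJT^{-1/2}.$$

Let $V_t=E[u_tu_t^\top|\mathcal F_{t-1}]$. After the replacement, (B.2) is the $j$th coefficient of

$$F^0\varphi:=\sum_tw_t\,\mathcal S(V_t),\qquad\mathcal S(V)=\Big(\sum_{l\ge0}\tilde C_{j+l}V\tilde C_l^\top\Big)_{j=0}^J.$$

Consider the symmetric matrices in $\operatorname{span}(S_1,\dots,S_m)$ for which these series converge absolutely. They form a subspace of dimension at most $m$, which contains every $V_t$ almost surely. Since $\mathcal S$ is linear on this subspace, $F^0$ has rank at most $m$.

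(2). Here the conditional means are nonrandom, so (B.2) equals $\sum_tw_t\operatorname{Cov}(y_t,y_{t-j})$. By Lemma B.1,

$$\operatorname{Cov}(y_t,y_{t-j})=(\Lambda_Jf_\tau)_j+O(J/T)\qquad\text{for }\tau\in[\tau_{t-1},\tau_t].$$

The omitted initial dates contribute at most $C\int_0^{3J/T}|\varphi|\le C\sqrt{J/T}$. Thus (B.2) is within $CJT^{-1/2}$ of $(\Lambda_JF\varphi)_j$.

In both cases the mean squared error is at most $CJ^2/T$ for each lag and each basis function. Summing over the $J+1$ lags and the $n$ basis functions completes the proof. ∎

## References

Ahmed, S., Levin, A. and Wilson, B. A. (2004). Recent U.S. macroeconomic stability: good policies, good practices, or good luck? *Review of Economics and Statistics* 86, 824–832.

Amir-Ahmadi, P., Mlikota, M. and Stevanović, D. (2025). Origins and nature of macroeconomic instability in vector autoregressions. arXiv:2512.20152.

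Barker, G. P. and Carlson, D. (1975). Cones of diagonally dominant matrices. *Pacific Journal of Mathematics* 57, 15–32.

Benati, L. and Surico, P. (2009). VAR analysis and the Great Moderation. *American Economic Review* 99, 1636–1652.

Cogley, T. and Sargent, T. J. (2005). Drifts and volatilities: monetary policies and outcomes in the post WWII US. *Review of Economic Dynamics* 8, 262–302.

Cornish, N. J. (2026). Modeling non-stationary noise: applications in gravitational wave astronomy. arXiv:2607.13168.

Dahlhaus, R. (1996). On the Kullback–Leibler information divergence of locally stationary processes. *Stochastic Processes and their Applications* 62, 139–168.

Fisher, S. D. and Micchelli, C. A. (1980). The $n$-width of sets of analytic functions. *Duke Mathematical Journal* 47, 789–801.

Giannone, D., Lenza, M. and Reichlin, L. (2008). Explaining the Great Moderation: it is not the shocks. *Journal of the European Economic Association* 6, 621–633.

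Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46, 2844–2870.

Lehto, O. and Virtanen, K. I. (1973). *Quasiconformal Mappings in the Plane*, 2nd ed. Springer.

Pommerenke, C. (1992). *Boundary Behaviour of Conformal Maps*. Springer.

Priestley, M. B. and Subba Rao, T. (1969). A test for non-stationarity of time-series. *Journal of the Royal Statistical Society, Series B* 31, 140–149.

Primiceri, G. E. (2005). Time varying structural vector autoregressions and monetary policy. *Review of Economic Studies* 72, 821–852.

Sims, C. A. and Zha, T. (2006). Were there regime switches in U.S. monetary policy? *American Economic Review* 96, 54–81.

Stock, J. H. and Watson, M. W. (2007). Why has U.S. inflation become harder to forecast? *Journal of Money, Credit and Banking* 39(s1), 3–33.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

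Yan, Y., Gao, J. and Peng, B. (2021). On time-varying VAR models: estimation, testing and impulse response analysis. arXiv:2111.00450.
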